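# The Limit of Seed Sharing for Thompson Sampling in Combinatorial Semi-Bandits: From Means to Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Zhao, Tan and Gu (2026) showed that sharing one random seed among the base arms makes the regret of combinatorial Thompson Sampling polynomial, although every arm is still sampled from its exact posterior. Their theorem concerns monotone Lipschitz rewards that depend on the means of Gaussian outcomes. We ask whether some coupling can do the same when the reward depends on the whole outcome distributions, is Lipschitz and monotone under stochastic dominance, and each arm has a Dirichlet process posterior.

The answer is no. Consider any algorithm that couples the posteriors arbitrarily, sees the reward only through one oracle call per round at its sample, and plays the answer. For large super-arm size $k$ and every horizon $T\ge k^{C\ln k}$, its worst-case regret is at least $T^{1-(2+o(1))/\ln k}$, where $o(1)\to0$ as $k\to\infty$. It also suffers regret $k^{\Omega(\ln k)}$ on an instance with polynomial inverse gap. Tempering the likelihood cannot restore polynomial regret unless the variance grows by a factor $\Omega(\ln k)$. The constant $2$ is sharp: for the prior of nonparametric Thompson Sampling, independent outcomes, a known horizon and polynomially many arms, a coupling through one shared seed attains it when $\ln^2k\ll\ln T\le k^{o(1)}$.

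**Keywords:** Combinatorial Multi-Armed Bandits, Thompson Sampling, Lower Bounds, Dirichlet Process

## 1. Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a super arm of at most $k$ out of $m$ base arms and observes the outcomes of the selected arms. Combinatorial Thompson Sampling (`CTS`) draws a parameter for each base arm from its posterior, passes the draws to an optimization oracle, and plays the answer. With independent draws, its regret can be exponential in the size $k^*$ of the optimal super arm (Wang and Chen, 2018; Zhang and Combes, 2021).

Jin et al. (2026) showed that a change of coupling repairs this. Their algorithm $\texttt{CTS}^3$ evaluates all posterior quantile functions at one uniform seed. Every marginal is unchanged, and the regret becomes $\tilde O(\sqrt{mkk^*T})$ for monotone Lipschitz rewards of Gaussian means. They also propose the construction for other families indexed by a mean.

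Many rewards are not functions of the means. Examples are the expected maximum, risk measures, and penalties for missing percentile targets. Confidence-bound methods handle such rewards with $\tilde O(\sqrt{mkT})$ regret, by using stochastic dominance in place of the order on means (Chen et al., 2016). This leads to the following question.

> *Can some coupling of exact posteriors achieve polynomial regret when a monotone Lipschitz reward depends on the whole outcome distributions?*

### 1.1. Why Every Coupling Fails

Here is the heuristic. Among $k$ estimated means, the worst is too low by about $\sqrt{2\ln k}$ standard deviations. A shared seed corrects this with probability about $1/k$.

An estimated distribution can be too low at any quantile level $u$. After standardization, its error is nearly a stationary process in $\ln\frac{u}{1-u}$. With $n$ observations, this variable ranges over an interval of length about $2\ln n$. The algorithm does not know which arm errs at which level. So most arms must be sampled about $\sqrt{2\ln k}$ standard deviations high across the whole interval. For a single arm, this has posterior probability about $n^{-(\ln k)/2}$. A coupling can make these rare events coincide, but it cannot make them less rare.

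### 1.2. Our Contributions

**A lower bound for all couplings.** Theorem 4.1 gives regret $T^{1-(2+o(1))/\ln k}$ for large $k$ and $T\ge k^{C\ln k}$. It covers every algorithm with Dirichlet process marginals that accesses the reward through one oracle call per round and plays the answer. The coupling may depend on the data, the horizon, earlier seeds and earlier oracle answers. The lower bounds cited above concern independent draws.

**Logarithmic inflation is necessary.** If the likelihood is tempered by a factor $\rho$ that is small compared with $\ln k$, the bound holds with $(\ln k)/\rho$ in place of $\ln k$. Polynomial regret therefore requires $\rho=\Omega(\ln k)$.

**A matching coupling.** Theorem 4.2 analyzes a coupling through one shared seed, for the prior with base measure $\delta_1$, independent outcomes and a known horizon. Together the two theorems identify the constant $2$ when $\ln^2k\ll\ln T\le k^{o(1)}$ (Corollary 4.3).

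**Table 1.** Worst-case regret, with Lipschitz constant and gaps at most one. The number $\eta\in(0,1)$ is arbitrary and fixed. Section 4.2 gives the full conditions for the last two rows.

| Result | Reward depends on | Oracle input | Regret |
|---|---|---|---|
| Wang and Chen (2018) | means | independent posterior draws | $\Omega(2^{k^*})$ |
| Jin et al. (2026) | Gaussian means | posterior draws, one seed | $\tilde O(\sqrt{mkk^*T})$ |
| Chen et al. (2016) | distributions | confidence bounds | $\tilde O(\sqrt{mkT})$ |
| Theorem 4.1 | distributions | posterior draws, any coupling | $\ge\frac12T^{1-2/((1-\eta)\ln k)}$ |
| Theorem 4.2 | distributions | posterior draws, one shared seed | $\tilde O\big(mT^{1-2/((1+\eta)\ln k+O(\ln\ln T))}\big)$ |

**Notation.** We identify a distribution on $[0,1]$ with its CDF. We write $\mu(G)$ for the mean of $G$, $\delta_z$ for a point mass, $|\alpha|$ for the total mass of a measure, and $\Phi$ for the standard normal CDF. For $u\in(0,1)$, let $\sigma(u)=\sqrt{u(1-u)}$ and $s(u)=\ln\frac u{1-u}$. For $u\le u'$,

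$$\frac{e^{-|s(u)|}}4\le\sigma(u)^2\le e^{-|s(u)|},\qquad \frac{u(1-u')}{\sigma(u)\sigma(u')}=e^{-(s(u')-s(u))/2}.\tag{1.1}$$

## 2. Preliminaries

### 2.1. Semi-Bandits with Distribution-Dependent Rewards

Base arm $i\in[m]$ has an unknown outcome distribution $F_i$ on $[0,1]$. Outcomes are independent across arms and rounds. In round $t$ the agent plays $S(t)$ from a family $\mathcal I$ of sets of size at most $k$ and observes the outcomes of its members. Let $\mathcal F_t$ be the history of actions and outcomes through round $t$, and let $N_i(t)$ count the observations of arm $i$. The reward $r(S,\mathbf G)$ is defined for every vector $\mathbf G=(G_1,\dots,G_m)$ of CDFs.

**Assumption 2.1 (Bounded smoothness)** $|r(S,\mathbf G)-r(S,\mathbf G')|\le B\sum_{i\in S}\|G_i-G_i'\|_\infty$.

**Assumption 2.2 (Monotone)** *If $G_i\le G_i'$ pointwise for all $i$, then $r(S,\mathbf G)\ge r(S,\mathbf G')$.*

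**Assumption 2.3 (Exact oracle)** $\mathrm{ORACLE}(\mathbf G)$ *returns a maximizer of $r(\cdot,\mathbf G)$, with ties broken by a fixed order on $\mathcal I$.*

**Example 1 (Mean-dependent rewards)** Since $\mu(G)=\int_0^1(1-G)$, every monotone $\ell_1$-Lipschitz function of the selected means satisfies Assumptions 2.1 and 2.2.

**Example 2 (Percentile targets)** Suppose component $i$ should be stochastically at least as good as a target $F_i^\circ$. The negative shortfall $-\sum_{i\in S}\int_0^1(G_i-F_i^\circ)^+$ satisfies both assumptions. It is even Lipschitz in the Wasserstein distance $W_1(G,G')=\int_0^1|G-G'|$, which is at most $\|G-G'\|_\infty$. Our hard instance uses a capped shortfall.

Fix a finite measure $\alpha$ on $[0,1]$ with $\alpha((0,1])>0$, and a number $\rho\ge1$. After outcomes $Z_1,\dots,Z_n$, the *sampling law* of an arm is the Dirichlet process

$$\mathrm{DP}\Big(\alpha+\rho^{-1}\sum_{j\le n}\delta_{Z_j}\Big).$$

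For $\rho=1$ this is the exact posterior under the prior $\mathrm{DP}(\alpha)$ (Ferguson, 1973). Larger $\rho$ inflates the variance by roughly the factor $\rho$. Under $\mathrm{DP}(\nu)$, the masses of the cells of a finite partition are normalized independent gamma variables, with shapes equal to the $\nu$-measures of the cells.

**Definition 2.4 (Coupled sampler)** *An $(\alpha,\rho)$-coupled sampler knows $m,\mathcal I,T$ and has internal randomness $\omega$. In round $t$ it computes a query $\mathbf G(t)$ from $\omega$ and $\mathcal F_{t-1}$, and plays $\mathrm{ORACLE}(\mathbf G(t))$. It has no other access to $r$. On every instance and for every $i$, the law of $G_i(t)$ given $\mathcal F_{t-1}$ is the sampling law of arm $i$.*

**Objective.** Let $S^*$ maximize $r(\cdot,\mathbf F)$, and let $\Delta_{\max}$ be the largest gap $r(S^*,\mathbf F)-r(S,\mathbf F)$. The regret is

$$R_{\mathcal I}(T)=\sum_{t\le T}\big(r(S^*,\mathbf F)-r(S(t),\mathbf F)\big).$$

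### 2.2. Discussion on Possible Remedies

**Sharing more randomness.** One could share Dirichlet weights or stick-breaking seeds among the arms, or adapt the coupling to the observations. Definition 2.4 includes all such schemes.

**Inflating the variance.** For linear rewards, inflation gives polynomial regret with independent seeds (Zhang and Combes, 2024) and near-minimax regret with a shared seed (Huang et al., 2026). The parameter $\rho$ covers this remedy.

**Leaving the posterior.** The `SDCB` algorithm of Chen et al. (2016) also makes one oracle call per round. Up to the choice of radius, it queries $G_i=(\hat F_i-\sqrt{2\ln T/N_i})^+$ on $[0,1)$, where $\hat F_i$ is the empirical CDF. By Lemma E.5, with high probability $F_i-2\sqrt{2\ln T/N_i}\le G_i\le F_i$ throughout. A round then costs at most $2B\sum_{i\in S(t)}\sqrt{2\ln T/N_i}$, so the regret is $O(B\sqrt{mkT\ln T}+m\Delta_{\max})$. Thus the reward class and the oracle access permit $\sqrt T$ regret once the constraint on the marginals is dropped.

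## 3. A Single Seed for Distributions

We take $\alpha=\delta_1$ and $\rho=1$, the posterior used in nonparametric Thompson Sampling (Riou and Honda, 2020; see Belomestny et al., 2023). Let $U\in[0,1]^n$ have order statistics $U_{(1)}\le\dots\le U_{(n)}$, and put $U_{(0)}=0$. Given outcomes $Z_1,\dots,Z_n$, define

$$G(z)=U_{(j)}\ \text{ with }\ j=\#\{l:Z_l\le z\}\quad(z<1),\qquad G(1)=1.\tag{3.1}$$

If $U$ is uniform, its spacings are $\mathrm{Dir}(1,\dots,1)$, so $G$ is an exact posterior draw. Lowering $U$ makes $G$ more optimistic. Write

$$K_U(u)=\#\{l:U_l\le u\},\qquad Y_U(u)=\frac{K_U(u)-nu}{\sqrt n\,\sigma(u)}.$$

Given $\eta\in(0,1)$ and $\gamma\ge4$, set

$$\lambda=\ln T,\quad \epsilon=T^{-1/\gamma},\quad L=\ln(1/\epsilon),\quad b=10L,\quad x_0=\sqrt{2(1+\eta/7)\ln(k\lambda^{320})}.$$

Let $I_n=\{u\in[\epsilon,1-\epsilon]:n\sigma(u)^2\ge\lambda^4\}$. Let $K_n^+(u)$ be the largest integer $j$ with $\mathbb P(\mathrm{Bin}(n,u)\ge j)>e^{-b}$. The *optimistic set* is

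$$\mathcal A_n=\big\{U\in[0,1]^n:\ Y_U\ge x_0\text{ on }I_n,\ \text{ and }K_U(u)\ge K_n^+(u)\text{ whenever }n\sigma(u)^2<\lambda^4\big\}.$$

Let $w_n$ be its volume, with $w_0=1$.

> **Algorithm 1.** For $t=1,\dots,T$:
> 1. Draw a shared seed $\xi\sim\mathrm{Unif}[0,1)$.
> 2. For each arm $i$, put $n=N_i(t-1)$. Draw $U^i$ uniformly from $\mathcal A_n$ if $\xi<w_n$, and uniformly from its complement otherwise. These draws are independent given $\xi$.
> 3. Form $G_i(t)$ from $U^i$ by (3.1), play $\mathrm{ORACLE}(\mathbf G(t))$, and record the outcomes.

Each $U^i$ is uniform on $[0,1]^n$ given the past, so this is a $(\delta_1,1)$-coupled sampler. It applies the shared-seed idea of Jin et al. (2026) to the indicator of $\mathcal A_n$. Its purpose is to show that the lower bound is sharp, and we have not optimized its constants or running time.

## 4. Regret Analysis

### 4.1. Technical Challenges and the Proof Outline

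**(i) The sampler can learn from the oracle.** Each answer may reveal which samples were optimistic, and an adaptive coupling could use this. We prevent it with a *clock arm*. Its posterior uncertainty makes the oracle return $S^*$ for roughly the first $1/\Delta$ plays, whatever the other coordinates are. The run can then be compared with a *null run*, whose reward carries no information about the true distributions.

**(ii) The coupling is arbitrary.** We call an arm *high* if its standardized sample, averaged over quantile levels, exceeds about $\sqrt{2\ln k}$. Markov's inequality and the marginals alone show that half of the arms are rarely high together. Otherwise, we fix the query and use the posterior independence of the true distributions. A Gaussian decoupling inequality then shows that some arm almost certainly falls short.

**(iii) The data can exceed a fixed envelope.** In the upper bound, we may discard only data of probability $O(\epsilon)$. A uniform envelope at that confidence would be too high. We use the lower level $x_0$ and pay separately for excursions above it. Their total cost over all arms is $\epsilon^{O(1)}$, uniformly over the sample counts.

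### 4.2. Main Theorems

**Theorem 4.1 (Lower bound)** *Fix $\eta\in(0,1)$ and $\alpha$ as in Section 2.1. There is $C=C(\eta,\alpha)$ with the following property. Suppose that*

$$\rho\ge1,\qquad\ln k\ge C\rho,\qquad0<\Delta\le k^{-C},\qquad\Delta^{-2}\le T\le\Delta^{-(1-\eta)\ln k/(2\rho)}.$$

*Then for every $(\alpha,\rho)$-coupled sampler there is an instance satisfying Assumptions 2.1–2.3 on which*

$$\mathbb E[R_{\mathcal I}(T)]\ge T\Delta/2.$$

*The instance has $m=k+1$, two super arms, $k^*=k$ and gap $\Delta$. Each arm has $O(\ln(1/\Delta))$ possible outcomes. Assumption 2.1 holds with $B=1$, even with $W_1$ in place of $\|\cdot\|_\infty$.*

*In particular, if $\ln k\ge C\rho$ and $T\ge k^{C\ln k}$, then some such instance has*

$$\mathbb E[R_{\mathcal I}(T)]\ge\tfrac12\,T^{\,1-\frac{2\rho}{(1-\eta)\ln k}}.\tag{4.1}$$

**Theorem 4.2 (Upper bound)** *For every $\eta\in(0,1)$ there are $C_1,C_2$, depending only on $\eta$, with the following property. Let Assumptions 2.1–2.3 hold and let $T\ge16$. Algorithm 1 with $\gamma=\frac{1+\eta}2\ln k+C_1\ln\ln T$ satisfies*

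$$\mathbb E[R_{\mathcal I}(T)]\le C_2\,(Bk+m\Delta_{\max}\ln T)\,T^{1-1/\gamma}.$$

**Corollary 4.3** *Consider instances with $m=k+1$, $B=1$ and $\Delta_{\max}\le1$. Let $k\to\infty$ with $\ln T/\ln^2k\to\infty$ and $\ln\ln T/\ln k\to0$. The infimum over $(\delta_1,1)$-coupled samplers of the worst-case expected regret is*

$$T^{\,1-(2+o(1))/\ln k}.$$

Indeed, both prefactors are $T^{o(1/\ln k)}$ in this range, and $\eta$ is arbitrary.

**Comparison with prior work.** Take $\Delta=k^{-C}$ and the largest horizon allowed in Theorem 4.1. The regret is $k^{\Omega((\ln k)/\rho)}$, while $m$, $1/\Delta$ and $\ln T$ are polynomial in $k$. So the polynomial gap-dependent guarantee of Jin et al. (2026) has no analogue here when $\rho=o(\ln k)$. By (4.1), their $\sqrt T$ rate has no analogue either, even for a fixed large $k$.

**Remark 4.4 (Scope)** Theorem 4.1 does not concern mean-dependent rewards. Its reward is a nonsmooth function of the distributions and uses the true distributions as targets. We make no claim about algorithms that inspect $r$ or override the oracle. Theorem 4.2 matches the lower bound only in the range of Corollary 4.3, and not for fixed $k$ as $T\to\infty$.

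## 5. Conclusion and Future Work

Coupling exact posteriors gives polynomial regret for monotone Lipschitz rewards of Gaussian means. For Dirichlet process posteriors and distribution-dependent rewards, no coupled sampler does so. In the range of Corollary 4.3, one shared seed already gives the best leading constant in the exponent.

**Future work.**

- **Fixed $k$.** Can the term $\ln\ln T$ be removed from Theorem 4.2?
- **Smoother rewards.** Is polynomial regret possible for expectations of bounded monotone functions of the outcomes, the class studied by Chen et al. (2016)?

## Appendix A. Related Work

**Thompson Sampling.** Our instance inherits its shape, one large super arm against one safe arm, from Wang and Chen (2018). Waiting for an optimistic round and charging it to under-sampled arms, as we do in Appendix C, follows Jin et al. (2026). Dirichlet sampling for risk measures in ordinary bandits is studied by Baudry et al. (2021) and Chang and Tan (2022). Their guarantees are instance-dependent and asymptotic, and involve no coupling across arms.

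**Brownian pursuit.** A Brownian particle stays ahead of $k$ independent ones until time $t$ with probability about $t^{-\gamma_k}$ (Bramson and Griffeath, 1991; Kesten, 1992). Li and Shao (2002) proved that $\gamma_k\sim\frac14\ln k$. This result suggested our constant: the sample is the pursued particle, the estimation errors are the pursuers, and the two tails of a distribution double the exponent. The logarithmic time change comes from that literature, but our proofs do not invoke its theorems.

## Appendix B. Proof of Theorem 4.1

Set $\beta=\eta/24$, $H=1/\Delta$ and $\Lambda=\ln k/(2\rho)$. Fix $z^\circ\in(0,1]$ with $a_0=\alpha([z^\circ,1])>0$, and put $c_0=\min\{a_0,1\}$. Implicit constants depend only on $\eta$ and $\alpha$. A large $C$ makes $k$, $\Lambda$ and $\ln H/\ln k$ as large as needed, and we use this freely.

**The distributions.** Arms $k$ and $k+1$ always return $0$. Arm $k$ is the clock. Split arms $1,\dots,k-1$ into two groups of at least $k/3$ arms each. The first group has scale $n_0=H^{c_0/4}$, and the second has scale $n_0=H^{1-\beta}$. The following objects are defined separately for each group.

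Put $R=n_0^\beta$ and $M=n_0/R^2$, so that $R\ge k^4$. Let $u_1<\dots<u_d$ be the points with $s(u)\in\beta\mathbb Z$ and $\sigma(u)^2\ge R^6/n_0$. Write $\sigma_\ell=\sigma(u_\ell)$, $u_0=0$ and $u_{d+1}=1$. By (1.1),

$$2(1-7\beta)\ln n_0\le\beta d\le2\ln n_0.\tag{B.1}$$

Each arm of the group is supported on the points $z_j=j/d$, $0\le j\le d$. Its probability vector is drawn, independently of everything else, from

$$\mathrm{Dir}\big(M(u_1-u_0),\dots,M(u_{d+1}-u_d)\big).$$

Since $du/ds=\sigma(u)^2$, all these parameters are at least $\beta R^4\ge R^3$. For $\ell\in[d]$, the CDF of arm $i$ is constant on $[z_{\ell-1},z_\ell)$. Its value $F_{i,\ell}$ there has mean $u_\ell$ and variance $\sigma_\ell^2/(M+1)$.

**The rewards.** Let $S^*=[k]$ and $\mathcal I=\{S^*,\{k+1\}\}$. The super arm $\{k+1\}$ has reward $0$. Define

$$\mathrm{sh}(\mathbf G)=\sum_{i<k}\int_0^1(G_i-F_i)^+,\qquad r(S^*,\mathbf G)=\mu(G_k)+\Delta-\min\{2\Delta,\mathrm{sh}(\mathbf G)\}.$$

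For every realization of $\mathbf F$, this reward is monotone and $1$-Lipschitz for the sum of the $W_1$ distances. Also $r(S^*,\mathbf F)=\Delta$.

The *null run* uses the same outcomes and the same $\omega$, but gives $S^*$ the reward $r_0(S^*,\mathbf G)=\mu(G_k)-\Delta$. This is also a valid instance. Call a round of the null run *informative* if

$$\mu(G_k(t))\le\Delta\quad\text{and}\quad\mathrm{sh}(\mathbf G(t))<2\Delta.$$

If $\mu(G_k)>\Delta$, both oracles return $S^*$. If $\mathrm{sh}(\mathbf G)\ge2\Delta$, the two rewards agree at $\mathbf G$. So the runs coincide until the first informative round.

From now on we work in the null run, with $\mathbf F$ random. The *count* $n$ of a round is the number of earlier plays of $S^*$.

**Lemma B.1 (Clock)** *In a round with count $n$,*

$$\mathbb P(\mu(G_k(t))\le\Delta\mid\mathcal F_{t-1})=O\big(((n+1)/H)^{c_0}\big),\qquad\mathbb P(\mu(G_k(t))\ge\Delta\mid\mathcal F_{t-1})\le2^{|\alpha|}e^{-n/(3\rho H)}.$$

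Let $\bar F_{i,\ell}(n)$ be the conditional mean of $F_{i,\ell}$ given the first $n$ outcomes of arm $i$. Call a round with count $n$ *typical* if, in both groups,

$$|\bar F_{i,\ell}(n)-u_\ell|\le R\sigma_\ell/\sqrt M\quad\text{for all }i,\ell.\tag{B.2}$$

This property is determined by $\mathcal F_{t-1}$. Each $\bar F_{i,\ell}(\cdot)$ is a martingale with variance at most $\sigma_\ell^2/M$. By Kolmogorov's inequality, a group ever violates (B.2) with probability at most $kd/R^2\le1/R$.

**Lemma B.2 (Optimism is rare)** *Let $n_0$ be the scale of either group. In a typical round with count $n\in[n_0,H^{1+\beta}]$,*

$$\mathbb P(\mathrm{sh}(\mathbf G(t))<2\Delta\mid\mathcal F_{t-1})\le7\,n_0^{-(1-10\beta)\Lambda}.$$

**Bounding the count.** Put $n_1=\lfloor H^{1+\beta}\rfloor$. By Lemma B.1, $S^*$ is played more than $n_1$ times with probability at most $T2^{|\alpha|}e^{-n_1/(3\rho H)}$. This is at most $1/H$, because $\rho\le\ln H$ and $\ln T\le\ln^2H$.

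**Bounding informative rounds.** At any count $n\le H^{1-\beta}$, Lemma B.1 shows that $S^*$ is played with conditional probability at least $1/2$. Each such count therefore lasts at most two rounds in expectation. We bound the expected number of typical informative rounds in three ranges.

- For $n<H^{c_0/4}$, Lemma B.1 gives $O(H^{c_0/4}\cdot H^{(c_0/4-1)c_0})=O(H^{-c_0/2})$.
- For $H^{c_0/4}\le n<H^{1-\beta}$, Lemma B.2 for the first group gives $14H\cdot H^{-c_0\Lambda/8}\le1/H$.
- For $H^{1-\beta}\le n\le n_1$, Lemma B.2 for the second group gives $7T\cdot H^{-(1-11\beta)\Lambda}\le7H^{-13\beta\Lambda}\le1/H$.

So with probability at least $3/4$, no round is informative and $S^*$ is played at most $n_1\le T/4$ times. On this event the real run has regret at least $3T\Delta/4$. The regret averaged over $\mathbf F$ is thus at least $T\Delta/2$, and some realization of $\mathbf F$ attains this bound.

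For (4.1), take $\Delta=T^{-1/((1-\eta)\Lambda)}$. Then $\Delta\le k^{-C}$ and $T\ge\Delta^{-2}$, so the first part applies. ∎

## Appendix C. Proof of Theorem 4.2

Implicit constants depend only on $\eta$, and not on $C_1\ge4$. The regret is at most $T\Delta_{\max}$. After enlarging $C_2$, we may therefore assume that $T$ is large, $m\le T$ and $\epsilon\le1/(k\lambda)$. Thus

$$\ln(k\lambda)\le L\le\lambda/4.\tag{C.1}$$

Put $\bar n=\lceil6\lambda/\epsilon^2\rceil$, so that $\bar n\le\epsilon^{-4}\le T$. Represent the $l$-th outcome of arm $i$ as $F_i^{-1}(V^i_l)$, with independent uniform variables $V^i_l$. Write $V^{i,n}=(V^i_1,\dots,V^i_n)$. The index $j$ in (3.1) then equals $K_{V^{i,n}}(F_i(z))$.

**Lemma C.1 (Volume of the optimistic set)** *For all $n\le T$,*

$$\ln(1/w_n)\le\Big(\frac{1+\eta}2\ln k+O(\ln\lambda)\Big)L.$$

**Lemma C.2 (Cost of the excursions)** *There is an event $\mathcal E$, determined by the $V^i_l$ and of probability at least $1-5\epsilon$, on which the following holds. For all counts $n_i<\bar n$,*

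$$\prod_{i\in S^*}\mathbb P_U\big(K_U\ge K_{V^{i,n_i}}\text{ on }[\epsilon,1-\epsilon]\ \big|\ U\in\mathcal A_{n_i}\big)\ge e^{-O(L)}.$$

**Optimistic rounds.** Call an arm *saturated* once it has $\bar n$ observations. Call a round *optimistic* if $G_i(t)\le F_i+\epsilon$ for every unsaturated $i\in S^*$.

The inequality $K_U\ge K_{V^{i,n}}$ on $[\epsilon,1-\epsilon]$ implies $G_i\le F_i+\epsilon$. This is trivial where $F_i(z)>1-\epsilon$. Elsewhere put $u=\max\{F_i(z),\epsilon\}$. Then $K_U(u)\ge j$, so $G_i(z)=U_{(j)}\le u$.

Condition on all $V^i_l$, assume $\mathcal E$, and consider seeds $\xi<\min_{n\le T}w_n$. The two lemmas show that each round is optimistic with conditional probability at least $p=\epsilon^{\gamma-3}$, if $C_1$ is large enough. Let $\tau$ be the time of the $(m\bar n+1)$-th optimistic round, capped at $T$. Since $\epsilon^{-\gamma}=T$,

$$\mathbb E[\tau\mathbb 1_{\mathcal E}]\le(m\bar n+1)/p=O(m\lambda\epsilon T).$$

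**Saturated arms.** Apply Lemma E.5, with deviation $\epsilon/2$, to the vectors $V^{i,n}$ with $\bar n\le n\le T$ and to the draws $U^i$ of saturated arms. Except with probability $4/T$, every saturated arm satisfies, in every round,

$$|G_i(z)-F_i(z)|\le|U_{(j)}-j/n|+|j/n-F_i(z)|\le\epsilon.$$

Assume this, and suppose $\tau<T$. At most $m\bar n$ rounds play an unsaturated arm. Hence some optimistic round $t\le\tau$ plays a fully saturated super arm $\bar S$. In that round, comparing $\mathbf G(t)$ with the pointwise maximum of $\mathbf G(t)$ and $\mathbf F$ gives

$$r(S^*,\mathbf G(t))\ge r(S^*,\mathbf F)-Bk\epsilon.$$

Since the oracle chose $\bar S$, its gap is at most $2Bk\epsilon$. Every fully saturated super arm played later has sampled reward at least that of $\bar S$. Its gap is therefore at most $4Bk\epsilon$. Altogether,

$$\mathbb E[R_{\mathcal I}(T)]\le4Bk\epsilon T+\Delta_{\max}\big(\mathbb E[\tau\mathbb 1_{\mathcal E}]+m\bar n+5\epsilon T+4\big)=O\big((Bk+m\Delta_{\max}\lambda)\,\epsilon T\big).\qquad∎$$

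## Appendix D. Proof of Supporting Lemmas

### D.1. Lemmas for the lower bound

We use the conventions of Appendix B.

**Proof of Lemma B.1.** The mass of $[z^\circ,1]$ under $G_k$ is $\Gamma_1/(\Gamma_1+\Gamma_2)$, for independent gamma variables of shapes $a_0$ and at most $|\alpha|+n$. If $\mu(G_k)\le\Delta$, this mass is at most $\Delta/z^\circ\le1/2$, so $\Gamma_1\le2\Delta\Gamma_2/z^\circ$. The first bound follows from $\mathbb P(\Gamma_1\le y)=O(y^{c_0})$ and Jensen's inequality.

The mean is at most the mass of $(0,1]$. This mass has the same form, with shapes at most $|\alpha|$ and at least $n/\rho$. So the second probability is at most

$$\mathbb P(\Gamma_1\ge\Delta\Gamma_2)\le\mathbb E\,e^{(\Gamma_1-\Delta\Gamma_2)/2}\le2^{|\alpha|}(1+\Delta/2)^{-n/\rho}\le2^{|\alpha|}e^{-n\Delta/(3\rho)}.\qquad∎$$

**Proof of Lemma B.2.** Fix an arm of the group and drop its index. Note that $d$ and $\ln k$ are $O(\ln R)$. Let $\hat F_\ell$ be the empirical CDF at $z_{\ell-1}$. By conjugacy, $(M+n)\bar F_\ell=Mu_\ell+n\hat F_\ell$. Together with (B.2) and $\sigma_\ell^2\ge R^4/M$, this gives

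$$|\hat F_\ell-\bar F_\ell|\le\frac{\sigma_\ell}{\sqrt n},\qquad|\bar F_\ell-u_\ell|\le\frac{\sigma_\ell^2}R,\qquad|\hat F_\ell-u_\ell|\le\frac{2\sigma_\ell^2}R.\tag{D.1}$$

For the query $G$ and the truth $F$, define

$$Y_\ell=\frac{\sqrt n\,(\hat F_\ell-G(z_{\ell-1}))}{\sigma_\ell},\qquad\bar Y=\frac1d\sum_{\ell=1}^dY_\ell,\qquad Y_\ell^*=\frac{\sqrt n\,(\bar F_\ell-F_\ell)}{\sigma_\ell}.$$

Say that the arm *passes* if $\int_0^1(G-F)^+<2\Delta$. The event in the lemma requires every arm to pass. Since $G$ is nondecreasing, passing implies $G(z_{\ell-1})\le F_\ell+2d\Delta$ for all $\ell$. Moreover,

$$\sigma_\ell^2/n\ge R^6/(n_0H^{1+\beta})\ge R^6\Delta^2\ge(2d\Delta)^2.$$

So passing implies

$$Y_\ell^*\le Y_\ell+2\quad\text{for all }\ell.\tag{D.2}$$

Put $x=\sqrt{2(1-\beta)\ln k}$, and call the arm *high* if $\bar Y>x$. We will twice use

$$\sum_{j\in\mathbb Z}e^{-\beta|j|/2}=\coth(\beta/4)\le\frac4\beta\Big(1+\frac{\beta^2}{48}\Big).\tag{D.3}$$

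*Step A: an arm is rarely high.* We have $\bar Y=\sqrt n\int g\,dG$ for the step function

$$g(z)=\frac1d\sum_\ell\frac{\hat F_\ell-\mathbb 1\{z\le z_{\ell-1}\}}{\sigma_\ell}.$$

It satisfies $|g|\le\sqrt n/R^3$ and has mean zero under the empirical measure $\hat\nu$. By (1.1), (D.1) and (D.3),

$$\int g^2\,d\hat\nu\le v:=\frac{4(1+\beta)}{\beta d}.$$

Let $f=g-x/\sqrt n$ and $\theta=x/(v\sqrt n)$. Then $|\theta f|\le1/R$. Represent $G$ on the level sets of $g$ by normalized gamma variables. The arm is high exactly when their sum weighted by $f$ is positive. Chernoff's bound gives

$$\ln\mathbb P(\bar Y>x\mid\mathcal F_{t-1})\le-\int\ln(1-\theta f)\,d\Big(\alpha+\frac n\rho\hat\nu\Big).$$

For $|y|\le1/R$ we have $-\ln(1-y)\le y+(1+\beta)y^2/2$. So the right side is at most

$$\frac{2|\alpha|}R+\frac n\rho\Big[-\frac{\theta x}{\sqrt n}+\frac{1+\beta}2\theta^2\Big(v+\frac{x^2}n\Big)\Big]\le1-\frac{(1-\beta)x^2}{2\rho v}\le1-(1-10\beta)\Lambda\ln n_0,$$

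where the last step uses (B.1). By Markov's inequality, at least half of the group is high with conditional probability at most $2e\,n_0^{-(1-10\beta)\Lambda}$.

*Step B: an arm that is not high may fail.* Now condition on $\omega$ as well, which fixes the query. In the null run, actions are functions of $\omega$ and earlier outcomes, because $r_0$ does not involve $\mathbf F$. So the true distributions are conditionally independent and follow their Dirichlet posteriors.

For our arm, let the posterior parameters be $A_0,\dots,A_d\ge R^3$, with sum $A=M+n$. Take independent gamma variables $\Gamma_j$ of shapes $A_j$. Let $\Gamma$ be their sum, and put $\xi_j'=(\Gamma_j-A_j)/\sqrt{A_j}$. Then

$$Y_\ell^*=\frac A\Gamma\sqrt{\frac nA}\,\frac{\sigma(\bar F_\ell)}{\sigma_\ell}\,\langle e_\ell,\xi'\rangle,\qquad e_{\ell,j}=\sqrt{\frac{A_j}A}\,\frac{\bar F_\ell-\mathbb 1\{j<\ell\}}{\sigma(\bar F_\ell)}.$$

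The $e_\ell$ are unit vectors. By (1.1) and (D.1),

$$\langle e_\ell,e_{\ell'}\rangle=(1+O(1/R))\,e^{-\beta|\ell-\ell'|/2}.$$

Each $\Gamma_j$ is a sum of $\lfloor A_j\rfloor$ i.i.d. gamma variables with shape in $[1,2)$. By Lemma E.3, we can couple $\xi'$ with a standard Gaussian vector $\xi$ so that $\mathbb E|\xi_j'-\xi_j|=O(R^{-3/2})$. Markov's and Chebyshev's inequalities show that, except with probability $R^{-1/2}$,

$$\|\xi'-\xi\|_2\le1/2,\qquad\|\xi'\|_2\le\sqrt R,\qquad|\Gamma/A-1|\le1/R.$$

On this event the factor in front of $\langle e_\ell,\xi'\rangle$ is $1+O(1/R)$. Hence $|Y_\ell^*-X_\ell|\le1$ for all $\ell$, where $X_\ell=\langle e_\ell,\xi\rangle$.

By (D.3), the correlation matrix of $X$ has absolute row sums at most $5/\beta$. Lemma E.4 and the concavity of $\ln\Phi$ give

$$\mathbb P(X_\ell\le Y_\ell+3\text{ for all }\ell)\le\prod_\ell\Phi(Y_\ell+3)^{\beta/5}\le\Phi(\bar Y+3)^{\beta d/5}.$$

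For large $k$ we have $1-\Phi(x+3)\ge k^{-1+\beta/2}$. Put $q=k^{-1+\beta/2}/5$, so that $q\le\beta/4$. Using (D.2), $\beta d\ge\ln n_0$ and $R\ge k^4$, an arm that is not high passes with probability at most

$$n_0^{-q}+R^{-1/2}\le(1+1/k)\,n_0^{-q}.$$

*Step C: combining the arms.* If fewer than half of the group are high, at least $k/6$ arms are not high. By conditional independence, they all pass with probability at most

$$e\,n_0^{-qk/6}=e\,n_0^{-k^{\beta/2}/30}\le n_0^{-\Lambda}.$$

Adding the bound from Step A proves the lemma, since $2e+1<7$. ∎

### D.2. Lemmas for the upper bound

We assume (C.1) and that $T$ is large. Put $\beta=\eta/7$ and $\zeta=8\sqrt{\ln\lambda}$, so that $2\zeta\le x_0\le\lambda$.

For i.i.d. uniform $V_1,V_2,\dots$, abbreviate $K_n=K_{(V_1,\dots,V_n)}$ and $Y_n=Y_{(V_1,\dots,V_n)}$. By (1.1),

$$\mathrm{Cov}(Y_n(u),Y_{n'}(u'))=e^{-(|\ln(n/n')|+|s(u)-s(u')|)/2}.\tag{D.4}$$

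**Lemma D.1 (Regularity)** *The following event $\mathcal R$ has probability at least $1-T^{-2}$. Whenever $n,n'\le T$, $n\sigma(u)^2\ge\lambda^4$, $|\ln(n/n')|\le\lambda^{-2}$ and $|s(u)-s(u')|\le\lambda^{-2}$,*

$$|Y_n(u)|\le\lambda\quad\text{and}\quad|Y_n(u)-Y_{n'}(u')|\le1.$$

**Proof.** First let $u,u'$ be multiples of $T^{-5}$ that satisfy the conditions up to a factor of two. Both $Y_n(u)$ and the difference are sums of independent centered terms of size $O(\lambda^{-2})$. By (D.4), their variances are $1$ and $O(\lambda^{-2})$. By Lemma E.1, their absolute values exceed $\lambda/2$ and $1/2$ with probability $e^{-\Omega(\lambda^2)}$. A union bound over $O(T^{12})$ choices gives failure probability at most $T^{-3}$.

Except with probability $T^{-3}$, no grid cell contains two of $V_1,\dots,V_T$. Rounding to the grid then changes each count by at most one. It changes $nu$, $s(u)$ and $\ln\sigma(u)$ by $O(T^{-4})$, since $\sigma(u)^2\ge1/T$. So it changes each relevant value of $Y$ by $O(\lambda^{-2})$. ∎

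For an interval $J=[u_1,u_2]\subset(0,1)$, write $|J|=s(u_2)-s(u_1)$.

**Lemma D.2 (Staying above a level)** *Let $U$ be uniform on $[0,1]^n$ with $n\le T$. Let $x\ge0$ and $y=x+2\zeta$. If $\kappa:=y/\min_J(\sqrt n\,\sigma)\le1/10$, then*

$$-\ln\mathbb P(Y_U\ge x\text{ on }J)\le\frac{y^2(4+|J|)}{8(1-\kappa)(1-1/\lambda)}+1.$$

**Proof.** We first show that, with probability at least $1-1/\lambda$,

$$Y_n(u)\ge-\zeta\quad\text{whenever }n\sigma(u)^2\ge\zeta^2.\tag{D.5}$$

Where $n\sigma^2\ge\lambda^4$, use Lemma D.1 and a $\lambda^{-2}$-net in $s$, which has $O(\lambda^3)$ points. Elsewhere, round $u$ down to a multiple of $1/n$, which gives $O(\lambda^4)$ points. This rounding raises $K_n(u)-nu$ by at most one and changes $n\sigma^2$ by at most one. So, on $\mathcal R$, it suffices that $Y_n\ge-\zeta/2$ at $O(\lambda^4)$ fixed points with $n\sigma^2\ge\zeta^2-1$. By Lemma E.1, each fails with probability at most $e^{-\zeta^2/10}\le\lambda^{-6}$. This proves (D.5).

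Let $\Psi(u)=u+y\sigma(u)/\sqrt n$ on $J$, and extend it linearly to $\Psi(0)=0$ and $\Psi(1)=1$. Then $\Psi'=1+f$ with $|f|\le\kappa$. Since $(\sigma')^2=1/(4\sigma^2)-1$,

$$n\int_0^1f^2=y^2\Big[(1-u_1)+\frac{|J|}4-(u_2-u_1)+u_2\Big]=y^2\Big(1+\frac{|J|}4\Big).$$

Let $\mathbb Q$ be the law of $U=(\Psi^{-1}(V_l))_{l\le n}$, so that $K_U=K_n\circ\Psi$. On $J$ we have $|\sigma(\Psi)^2/\sigma^2-1|\le\kappa$. Hence (D.5) implies

$$K_U(u)\ge n\Psi(u)-2\zeta\sqrt n\,\sigma(u)=nu+x\sqrt n\,\sigma(u)\qquad(u\in J).$$

So the event $E$ in the lemma has $\mathbb Q(E)\ge1-1/\lambda$. Also,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=n\int(1+f)\ln(1+f)\le\frac{n\int f^2}{2(1-\kappa)}.$$

Data processing gives $\mathbb Q(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$, which completes the proof. ∎

Call $-\ln\mathbb P(E)$ the *cost* of an event $E$. Every event imposed on $U$ below is preserved by lowering coordinates. By Lemma E.2, the cost of an intersection of such events is at most the sum of their costs.

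**Proof of Lemma C.1.** We treat four regions.

*The interval $I_n$.* Here $|I_n|\le2L$ and $\kappa\le2/\lambda$. By Lemma D.2, the condition $Y_U\ge x_0$ costs at most

$$(1+\beta)(x_0+2\zeta)^2\frac L4\le\Big(\frac{(1+\beta)^3}2\ln k+O(\ln\lambda)\Big)L.$$

Since $(1+\beta)^3\le1+\eta$, it remains to show that the other regions cost $O(b\ln\lambda)$. Put $b'=6400b$.

*The region $b'\le n\sigma^2\le\lambda^4$.* Lemma E.1 gives $K_n^+(u)\le nu+2\sqrt{bn}\,\sigma(u)$, so it suffices that $Y_U\ge2\sqrt b$. By (1.1), the region is a union of at most two intervals with $|J|\le\ln(4\lambda^4)$. By (C.1), $2\sqrt b+2\zeta\le8\sqrt b$, so $\kappa\le1/10$. Lemma D.2 gives cost $O(b\ln\lambda)$.

Every remaining point has $n\sigma^2<b'$, and so lies in one of the last two regions.

*The top end: $n>4b'$ and $u>1-2b'/n$.* It suffices that no coordinate of $U$ exceeds $1-2b'/n$. This costs at most $4b'$.

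*The bottom end: $nu\le4b'$.* If $K_n^+(u)=j\ge1$, then $(enu/j)^j>e^{-b}$. This forces $j\le30b'$ and $u>v_j:=\frac j{en}e^{-b/j}$. The $v_j$ increase with $j$. So it suffices that $K_U(v_j)\ge j':=\min\{2j,n\}$ for every power of two $j\le\min\{n,30b'\}$. Each of these events has probability at least

$$\binom n{j'}v_j^{j'}(1-v_j)^n\ge\Big(\frac{e^{-b/j}}{2e}\Big)^{2j}e^{-j}\ge e^{-2b-5j}.$$

Their total cost is $O(b\ln b'+b')=O(b\ln\lambda)$. ∎

**Proof of Lemma C.2.** Fix one arm. For integers $h$, let $J_h=\{u:h\le s(u)\le h+1\}$. At most $\lambda$ of these cells meet $[\epsilon,1-\epsilon]$. Ignoring empty intersections, define

$$x_{n,h}=\sup_{J_h\cap I_n}Y_n,\qquad W=\max_{n\le T}\sum_hx_{n,h}^2\,\mathbb 1\{x_{n,h}>x_0\}.$$

Choose a $\lambda^{-2}$-net of the counts $n\le T$ on the logarithmic scale, with at most $2\lambda^3$ members. In each cell choose a $\lambda^{-2}$-net in $s$, with at most $2\lambda^2$ points. We only use net pairs $(n',u')$ with $n'\sigma(u')^2\ge\lambda^4/2$.

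*Step A: excursions are rare.* On $\mathcal R$, the event $W>0$ forces $Y_{n'}(u')\ge x_0-1$ at one of at most $\lambda^7$ net pairs. By Lemma E.1,

$$\mathbb P(W>0,\mathcal R)\le\lambda^7(k\lambda^{320})^{-(1+\beta/2)}.\tag{D.6}$$

*Step B: an exponential moment.* A *pattern* consists of a net count $n'$, net points $u_h$ in some set of distinct cells, and integers $y_h\in[x_0/2,\lambda]$. It *occurs* if $Y_{n'}(u_h)\ge y_h$ for all its cells. Put $Q=\sum_hy_h^2$.

By (D.4), the variable $\sum_hy_hY_{n'}(u_h)$ has variance at most $7Q$. It is a sum of independent centered terms bounded by $3$. By Lemma E.1, the pattern occurs with probability at most $e^{-Q/16}$.

On $\mathcal R$, some pattern with $4Q\ge W$ occurs. To obtain it, take the maximizing $n$, set $y_h=\lceil x_{n,h}/2\rceil$ in the cells with $x_{n,h}>x_0$, and round to the nets. Also $e^{-y_h^2/32}\le e^{-x_0^2/128}\le\lambda^{-5}$. Summing over patterns, including empty ones, gives

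$$\mathbb E[e^{W/128}\mathbb 1_{\mathcal R}]\le\sum_{\text{patterns}}e^{-Q/32}\le2\lambda^3(1+2\lambda^3\cdot\lambda^{-5})^\lambda\le\lambda^4.\tag{D.7}$$

*Step C: summing over arms.* Put $\theta=1/(128(1+2/\beta))$. Apply Hölder's inequality to (D.6) and (D.7), with exponents $1+\beta/2$ and $1+2/\beta$. This yields

$$\mathbb E[e^{\theta W}\mathbb 1_{\mathcal R}]\le1+\frac{\lambda^{11}}{k\lambda^{320}}\le1+\frac1k.$$

The arms are independent. So, except with probability $e\epsilon+kT^{-2}\le4\epsilon$, the event $\mathcal R$ holds for all $i\in S^*$ and $\sum_{i\in S^*}W_i\le L/\theta$.

Next, if $K_{V^{i,n}}(u)>K_n^+(u)$ for some $u$, then some order statistic of $V^{i,n}$ is at most its own $e^{-b}$-quantile. This happens for some $i\in S^*$ and $n<\bar n$ with probability at most $k\bar n^2e^{-b}\le\epsilon$. Let $\mathcal E$ be the event that none of these failures occurs.

*Step D: covering the excursions.* Fix data in $\mathcal E$, an arm $i\in S^*$ and a count $n<\bar n$. Let $\mathcal B$ be the event that $Y_U\ge x_{n,h}$ on $J_h\cap I_n$ for every $h$ with $x_{n,h}>x_0$. These levels lie in $[2\zeta,\lambda]$. By Lemma D.2, each such cell costs at most $5x_{n,h}^2$. By Lemma E.2,

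$$\mathbb P(\mathcal B\mid\mathcal A_n)\ge\mathbb P(\mathcal B)\ge e^{-5W_i}.$$

On $\mathcal A_n\cap\mathcal B$ we have $K_U\ge K_{V^{i,n}}$ on all of $[\epsilon,1-\epsilon]$. The product in the lemma is therefore at least $e^{-5L/\theta}$. ∎

## Appendix E. Useful Inequalities

**Lemma E.1 (Bernstein)** *Let $X$ be a sum of independent centered variables, each bounded in absolute value by $a$, with $\mathrm{Var}\,X\le v$. For $x>0$,*

$$\mathbb P(X\ge x)\le\exp\Big(-\frac{x^2}{2(v+ax/3)}\Big).$$

**Lemma E.2 (Harris, 1960)** *Under a product measure on $[0,1]^n$, two events that are preserved by lowering coordinates satisfy $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$.*

**Lemma E.3 (Mean central limit theorem; Goldstein, 2010)** *Let $X_1,\dots,X_n$ be i.i.d. with mean zero and variance one. Then $n^{-1/2}\sum_lX_l$ can be coupled with a standard normal variable so that their expected distance is at most $\mathbb E|X_1|^3/\sqrt n$.*

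**Lemma E.4 (Chen, Dafnis and Paouris, 2015, Theorem 1(i))** *Let $X$ be a centered Gaussian vector with unit variances and covariance matrix at most $pI$. For nonnegative measurable $f_\ell$,*

$$\mathbb E\prod_\ell f_\ell(X_\ell)\le\prod_\ell\big(\mathbb Ef_\ell(X_\ell)^p\big)^{1/p}.$$

**Lemma E.5 (Massart, 1990)** *The empirical CDF $\hat F$ of $n$ i.i.d. draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ for all $x>0$.*
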